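\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Map}{\mathsf{P}}
\newcommand{\MapAv}{\bar{\mathsf{P}}}
\newcommand{\pot}{\mathsf{p}}
\newcommand{\Reg}{\mathcal{R}}

\title{The Price of Robustness for Rank-1 Sketches\\ of Matrix Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-1 sketch of matrix multiplicative weights uses a single Gaussian vector and has expected regret $O(\sqrt{T\log n})$. We show that this guarantee is fragile, and necessarily so. If the vector is drawn once and reused, the regret can be linear with constant probability. If it is redrawn at every step from any law whose direction is not uniform, the regret can be linear in expectation. No other sketch restores the original rate: \emph{every} unbiased rank-1 estimator of \emph{every} mirror projection has regret $\Omega(\min\{T^{2/3},n^{1/4}\sqrt T\})$ when its seed is reused, or when the density of its seed may be off by one percent. We construct a sketch that attains this rate, plus the unavoidable $\sqrt{T\log n}$, up to a constant factor.
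\end{abstract}

\section{Introduction}

We study online learning over the set $\Delta_n$ of positive semidefinite $n\times n$ matrices of trace one. In round $t$ the player picks $X_t\in\Delta_n$ and collects $\ip{G_t}{X_t}$, where the gain $G_t$ is symmetric and $\|G_t\|_\infty\le1$. With $Y_t=\sum_{i<t}G_i$, the regret is $\lmax(Y_{T+1})-\sum_{t\le T}\ip{G_t}{X_t}$. Matrix multiplicative weights (MMW) plays $X_t\propto e^{\eta Y_t}$ and attains the optimal regret $O(\sqrt{T\log n})$. To avoid the full exponential one plays the rank-$k$ sketch
\begin{equation}\label{eq:exp}
\Map^{\exp}_U(Y_t)=\frac{e^{\eta Y_t/2}UU^Te^{\eta Y_t/2}}{\ip{e^{\eta Y_t}}{UU^T}},\qquad U\in\R^{n\times k}.
\end{equation}
Carmon, Duchi, Sidford and Tian~\cite{CDST} proved that for Gaussian $U$, rank $k=1$ already gives expected regret $\sqrt{6T\log(4n)}$. Their reason is that the \emph{mean} of the sketch is a mirror projection, that is, the gradient of a convex function.

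\paragraph{The challenge of an imperfect seed}
We call the randomness of a sketch its \emph{seed}. An argument about the mean leaves two natural improvements open.

The first is \emph{reuse}. Against an oblivious adversary, the expected regret does not change if one seed serves all rounds, and \cite[Section 5]{CDST} suggests exploiting this to save computation. Is the regret then still small with probability $0.99$?

The second is tolerance to \emph{bias}. Guarantees that rest on the Johnson--Lindenstrauss lemma survive a bounded change in the density of the seed. Does the rank-1 guarantee survive as well?

For vector multiplicative weights both answers are yes, because it can be sampled by following a leader perturbed with Gumbel noise. That rule is the gradient of a convex function for each \emph{fixed} seed. A footnote in \cite[Section 2.1]{CDST} leaves open whether~\eqref{eq:exp} is a gradient for a fixed seed.

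\paragraph{Our results}
For matrices both answers are no, and we determine the best that any rank-1 sketch of a mirror projection can do. Under reuse, and under bias of any constant size, the optimal regret is
\begin{equation}\label{eq:rate}
\Theta(\rho^\star),\qquad\text{where}\quad
\rho^\star=\sqrt{T\log n}+\min\{T^{2/3},\,n^{1/4}\sqrt T\}
\end{equation}
and $T\ge\log n$. The lower bound (Theorem~\ref{thm:lower}) allows any regularizer, any seed and unlimited computation, and the exponent $2/3$ persists at polylogarithmic rank. The upper bound (Theorem~\ref{thm:upper}) comes from a new sketch, which applies a truncated resolvent to one Gaussian vector.

The sketch~\eqref{eq:exp} is far from this optimum (Theorem~\ref{thm:exp}). At rank 1 it has sublinear regret if and only if the line spanned by its seed is uniformly distributed, and it is not a gradient for any fixed seed. With any distribution over sign matrices and $k\le n/2$, its regret is $\Omega(T/k)$.

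\paragraph{Our approach}
An adversary can steer $Y_t$ around the same closed walk many times. A robust sketch must therefore be close to the gradient of a potential for most fixed seeds. We play two constraints on this potential against each other. Near a repeated top eigenvalue, a rank-1 action must favor some direction, and it must keep favoring it over a distance $\sigma$ or pay regret $T/\sigma$. This builds a potential difference of order $\sigma$ between two matrices with the same spectrum. In high dimension, however, we can rotate one matrix into the other while the player collects almost nothing. If the top eigenvalues have height $L$, the rotation takes $O(L)$ rounds, and the resulting loop costs regret $T\sigma/L$. A player that ignores eigenvalues of height $L$ pays regret $L$. Thus the regret is at least of order
\[
T/\sigma+T\sigma/L+L\ \ge\ T^{2/3}.
\]
Our sketch has two parameters $\sigma$ and $L$, and the same three terms govern its regret.

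\paragraph{Paper outline}
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the matching upper bound. Section~\ref{sec:exp} treats the sketch~\eqref{eq:exp}. Section~\ref{sec:disc} describes what our results leave open.

\subsection{Related work}
Arora and Kale~\cite{AK} sketch MMW using the Johnson--Lindenstrauss lemma, which calls for rank $\widetilde O(\epsilon^{-2})$ at accuracy $\epsilon$. Baes, B\"urgisser and Nemirovski~\cite{BBN} use rank $\widetilde O(\epsilon^{-1})$. Allen-Zhu and Li~\cite{AL} reach rank 3 with a high power of the resolvent, and they observe that a reused seed preserves expected regret. The high-probability bound of~\cite{CDST} requires fresh, exactly distributed seeds. Our sketch takes from~\cite{AL} the resolvent form with a normalizing shift, and from~\cite{CDST} the use of sign symmetry to identify the mean action. Before truncation, it is a rank-1 sketch for the $\ell_{1/2}$ regularizer of~\cite{ALO}.

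Perturbed leaders are gradients for every fixed seed, but their regret bounds grow polynomially with $n$. Garber, Hazan and Ma~\cite{GHM} obtain $\widetilde O(\sqrt{nT})$. Kot{\l}owski and Warmuth~\cite{KW} obtain $O(n^{1/4}\sqrt T)$ for rank-1 gains, and Abernethy, Lee and Tewari~\cite{ALT} state $O((n\log n)^{1/4}\sqrt T)$ for general gains. The $n^{1/4}\sqrt T$ branch of our upper bound is thus close to known rates. The main novelty lies in the $T^{2/3}$ branch and in the lower bound. Altschuler and Talwar~\cite{AT} show that a perturbed leader for experts can have linear regret with probability $\Omega(T^{-1/2})$. That is compatible with regret $O(\sqrt T)$ at any fixed confidence, which we rule out for matrices.

Recently, Buzaglo et al.~\cite{BGHS} showed that Oja's algorithm with one random step size has nearly optimal expected regret, and they obtain high-probability bounds by running Hedge over several copies. Those iterates depend on the order of the gains, so they are not sketches in our sense. Repeating a cycle to defeat a learner is an established idea. It appears in the lower bound for Oja's algorithm in~\cite{Zheng}, and the role of integrability in regret minimization goes back at least to Hart and Mas-Colell~\cite{HM}.

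\subsection{Notation}
Throughout, $n\ge2$. We write $S_n$ for the symmetric matrices, $\ip AB=\tr(A^TB)$, and $\|\cdot\|_\infty$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Vectors carry the Euclidean norm, and $a_+=\max\{a,0\}$. A \emph{gain sequence} is a deterministic sequence $G_1,\dots,G_T\in S_n$ with $\|G_t\|_\infty\le1$; we pad shorter sequences with zeros. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{A lower bound for randomized mirror projections}\label{sec:lower}

The following class contains every unbiased low-rank implementation of dual averaging with a fixed regularizer. Examples are the Gaussian sketch of~\cite{CDST}, perturbed leaders with a fixed noise law, and sampling an eigenvector of the MMW iterate.

\begin{definition}\label{def}
A \emph{rank-$k$ randomized mirror projection} consists of a seed $\omega\sim\nu$ and a measurable map $(\omega,Y)\mapsto\Map_\omega(Y)\in\Delta_n$ with values of rank at most $k$. We require a convex $\bar\pot:S_n\to\R$ such that $\MapAv(Y):=\E_\nu\Map_\omega(Y)\in\partial\bar\pot(Y)$ for all $Y$. All of these may depend on $n$ and $T$.
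\end{definition}

\subsection{Regret under reuse and bias}

On a given gain sequence, the player who reuses the seed $\omega$ has regret
\[
R_\omega=\lmax(Y_{T+1})-\sum_{t=1}^T\ip{G_t}{\Map_\omega(Y_t)}.
\]
By linearity, the player who draws a fresh seed from a law $\nu'$ in every round has expected regret $\E_{\nu'}R_\omega$. For $\gamma\in[0,1]$ we define
\[
\Reg^+=\sup_{G_1,\dots,G_T}\E_\nu(R_\omega)_+,
\qquad
\Reg_\gamma=\sup_{G_1,\dots,G_T}\ \sup_{\nu':\,|d\nu'/d\nu-1|\le\gamma}\E_{\nu'}R_\omega .
\]
Thus $\Reg_0$ is the usual worst-case expected regret. For constant $\gamma>0$, reuse and bias are equivalent.

\begin{lemma}\label{lem:equiv}
Every randomized mirror projection satisfies $\gamma\Reg^+\le\Reg_\gamma\le(1+\gamma)\Reg^+$.
\end{lemma}
\begin{proof}
The upper bound is immediate. Since $\bar\pot$ is convex and has a subgradient in $\Delta_n$ at every point,
$\sum_t\ip{G_t}{\MapAv(Y_t)}\le\bar\pot(Y_{T+1})-\bar\pot(0)\le\lmax(Y_{T+1})$. Hence $m:=\E_\nu R_\omega\ge0$. Let $A=\{R_\omega>m\}$ and let $\nu'$ have density $1+\gamma(\mathbf 1_A-\nu(A))$. Then $\E_{\nu'}R_\omega=m+\gamma\E_\nu(R_\omega-m)_+\ge\gamma\E_\nu(R_\omega)_+$.
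\end{proof}

\begin{theorem}\label{thm:lower}
For every $n,T,k$ and every rank-$k$ randomized mirror projection, there is a gain sequence such that
\[
\P\Big(R_\omega\ge c\min\big\{(T/k)^{2/3},\ n^{1/4}\sqrt T/k\big\}\Big)\ge \frac ck .
\]
In particular, for $k=1$ we have $\Reg_\gamma\ge\gamma\Reg^+\ge c\gamma\min\{T^{2/3},n^{1/4}\sqrt T\}$.
\end{theorem}

\subsection{Analyzing closed walks}

The rank enters the proof only through the next lemma, which says that a low-rank action cannot treat all directions of a subspace equally. We prove it in Appendix~\ref{app:tie}.

\begin{lemma}\label{lem:tie}
Let $\Pi$ project onto a subspace of dimension $2k$. Let $[U_1\ U_2]$ be a uniformly random orthonormal basis of it, with $U_1,U_2\in\R^{n\times k}$, and set $Z=U_1U_1^T-U_2U_2^T$. Every $X\in\Delta_n$ of rank at most $k$ satisfies $\P(\ip ZX\le-c\ip\Pi X/k)\ge c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
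Let $\beta=c_1^2/(16k)$, where $c_1\le1/2$ is a universal constant fixed in Step 2. Suppose that
\begin{equation}\label{eq:hyp}
\P(R_\omega>\rho)\le\beta\quad\text{for every gain sequence.}
\end{equation}
It suffices to show that $\rho\ge c\min\{(T/k)^{2/3},n^{1/4}\sqrt T/k\}$.

Consider first the gains $\pm(e_1e_1^T-e_2e_2^T)$ with independent uniform signs. The total reward is a martingale with increments in $[-1,1]$, and $\lmax(Y_{T+1})$ is the absolute value of a simple random walk. So $\E R_\omega\ge\sqrt{T/2}$ and $\E R_\omega^2\le4T$. The Paley--Zygmund inequality gives $\P(R_\omega>\sqrt{T/8})\ge1/32>\beta$, and therefore $\rho>\sqrt{T/8}$. Set
\[
H=\lceil4\rho\rceil\le7\rho,\qquad \delta=58\rho/T,\qquad\text{so that}\quad \delta H\ge1 .
\]
If $n<3k$, the claim follows from $\rho>\sqrt{T/8}$. If $T<40H$, it follows from $\rho>T/280$. We therefore assume $n\ge3k$ and $T\ge40H$.

\emph{Step 1: closed walks lose little.}
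A \emph{walk} is a sequence $A_0,\dots,A_\ell\in S_n$ with $\|A_{i+1}-A_i\|_\infty\le1$. Its reward is $W=\sum_{i<\ell}\ip{A_{i+1}-A_i}{\Map_\omega(A_i)}$. We claim that
\begin{equation}\label{eq:loop}
\P(W<-\delta\ell)\le\beta
\quad\text{whenever } A_\ell=A_0,\ \|A_0\|_\infty\le2H,\ \ell\le14H .
\end{equation}
Indeed, let the cumulative gain move from $0$ to $A_0$ in $2H$ rounds, repeat the walk $N=\lfloor(T-4H)/\ell\rfloor\ge T/(2\ell)$ times, and return to $0$ in $2H$ rounds. Then $R_\omega\ge-NW-4H$. If $W<-\delta\ell$, this exceeds $29\rho-4H\ge\rho$, and~\eqref{eq:hyp} applies.

\emph{Step 2: the action breaks a tie.}
Let $[U_1\ U_2\ U_3]$ be a uniformly random $n\times3k$ matrix with orthonormal columns, independent of $\omega$. Write $\Pi_i=U_iU_i^T$ and
\[
\Pi=\Pi_1+\Pi_2,\qquad Z=\Pi_1-\Pi_2,\qquad B_j=H\Pi+jZ,\qquad \xi_j=\ip Z{\Map_\omega(B_j)} .
\]
For fixed $\Pi$, the sequence that repeats the gain $\Pi$ for $H$ rounds has regret at most $H$. By~\eqref{eq:hyp}, its expected regret is at most $\rho+\beta H\le H/2$. Convexity of $\bar\pot$ makes $s\mapsto\ip\Pi{\MapAv(s\Pi)}$ nondecreasing, so $\ip\Pi{\MapAv(B_0)}\ge1/2$. Hence $\ip\Pi{\Map_\omega(B_0)}\ge1/4$ with probability at least $1/3$. The action $\Map_\omega(B_0)$ depends only on $(\omega,\Pi)$. Conditioning on this pair and applying Lemma~\ref{lem:tie}, we obtain a universal $c_1\in(0,1/2]$ with
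\begin{equation}\label{eq:tie}
\P(\xi_0\le-c_1/k)\ge c_1 .
\end{equation}

\emph{Step 3: the preference persists.}
Fix the $U_i$ and let $1\le j\le H$. The walk $B_0,B_1,\dots,B_j,B_{j-1},\dots,B_0$ has reward $\xi_0-\xi_j$. By~\eqref{eq:loop} and $|\xi_j-\xi_0|\le2$, we get $\E(\xi_j-\xi_0)_+\le2\delta j+2\beta$. Convexity of $\bar\pot$ gives $\E(\xi_j-\xi_0)\ge0$, so the negative part obeys the same bound. The same argument applies to $-Z$, and thus
\begin{equation}\label{eq:persist}
\E|\xi_j-\xi_0|\le4\delta|j|+4\beta\qquad\text{for }|j|\le H .
\end{equation}

\emph{Step 4: rotations earn almost nothing.}
Let $1\le h\le H$. We walk from $B_h=(H+h)\Pi_1+(H-h)\Pi_2$ to $B_{-h}$ without changing the spectrum. Three rotations achieve this: we carry the eigenvalue $H+h$ from $U_1$ to $U_3$, then $H-h$ from $U_2$ to $U_1$, and then $H+h$ from $U_3$ to $U_2$.

To carry an eigenvalue $a\le2H$ from $U_i$ to $U_j$, let $U_l$ be the remaining block, which holds the other eigenvalue $b$. Put
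\[
V_\theta=U_i\cos\theta+U_j\sin\theta,\qquad \dot V_\theta=-U_i\sin\theta+U_j\cos\theta .
\]
We follow $aV_\theta V_\theta^T+b\,\Pi_l$ from $\theta=0$ to $\pi/2$ in $4H$ steps of angle $\alpha=\pi/(8H)$. The step taken at angle $\theta$ is
\[
G=a\sin\alpha\cos\alpha\,(V_\theta\dot V_\theta^T+\dot V_\theta V_\theta^T)
+a\sin^2\alpha\,(\dot V_\theta\dot V_\theta^T-V_\theta V_\theta^T),
\]
and $\|G\|_\infty=a\sin\alpha\le\pi/4$.

The matrix $[V_\theta\ \dot V_\theta\ U_l]$ is again uniformly distributed, and the current action $X$ is a function of $(\omega,V_\theta,U_l)$. Given these, $\dot V_\theta$ is a uniform orthonormal $k$-frame in a space of dimension $n-2k\ge n/3$. Therefore $\E\ip{\dot V_\theta}{XV_\theta}^2\le\E\|XV_\theta\|_F^2/(n-2k)\le3/n$, and
\begin{equation}\label{eq:rot}
\E|\ip GX|\le2a\alpha\sqrt{3/n}+a\alpha^2\le\frac3{\sqrt n}+\frac1H\le\frac3{\sqrt n}+\delta .
\end{equation}

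\emph{Step 5: closing the loop.}
Walk along $B_{-h},B_{-h+1},\dots,B_h$ and return by the three rotations. This closed walk has length $2h+12H\le14H$. Write its reward as $W=2h\xi_0+E$. By~\eqref{eq:persist} and~\eqref{eq:rot},
\[
\E|E|\le4\delta h^2+8\beta h+12H(3/\sqrt n+\delta).
\]
Apply~\eqref{eq:loop} conditionally on the $U_i$ and combine it with~\eqref{eq:tie}. With probability at least $c_1-\beta\ge c_1/2$, we have both $W\ge-14\delta H$ and $\xi_0\le-c_1/k$. Hence
\[
\E|E|\ge\frac{c_1}2\Big(\frac{2hc_1}k-14\delta H\Big)\ge16\beta h-7\delta H .
\]
Comparing the two bounds gives $8\beta h\le4\delta h^2+H(19\delta+36/\sqrt n)$. If $\beta\ge\delta$, take $h=\lfloor\beta/\delta\rfloor$, which lies between $\beta/(2\delta)$ and $H$. This yields
\[
2\beta^2\le\delta H\,(19\delta+36/\sqrt n),
\]
and the same inequality is trivial if $\beta<\delta$. Substituting $\beta$, $\delta$ and $H\le7\rho$, we find
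\[
\frac c{k^2}\le\frac{\rho^3}{T^2}+\frac{\rho^2}{T\sqrt n}.
\]
One of the two terms on the right is at least $c/(2k^2)$, which proves the claim.
\end{proof}

\section{A robust rank-1 sketch}\label{sec:upper}

Fix $0<\sigma\le L$ and write $\epsilon=\sigma/L$. We use the function that starts as a resolvent, continues along its tangent line, and ends in an exponential tail:
\begin{equation}\label{eq:f}
f(z)=\begin{cases}
\sigma/z, & 0<z\le L,\\
\sigma(2L-z)/L^2, & L\le z\le2L-\sigma,\\
\epsilon^2e^{-(z-2L+\sigma)/\sigma}, & z\ge2L-\sigma .
\end{cases}
\end{equation}
The seed is $g\sim\mathcal N(0,I_n)$, and the sketch is
\begin{equation}\label{eq:sketch}
\Map_g(Y)=xx^T,\quad\text{where } x=f(\tau I-Y)g\ \text{ and $\tau>\lmax(Y)$ solves }\|x\|=1 .
\end{equation}
The norm decreases strictly to zero in $\tau$, so there is at most one solution. We call $Y$ \emph{regular} for $g$ if a solution exists, and \emph{singular} otherwise. At singular points we play $e_1e_1^T$. Singularity requires $g$ to be orthogonal to the top eigenspace of $Y$, so each fixed $Y$ is almost surely regular.

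\subsection{Regret bounds}

We analyze a potential that depends on the seed:
\[
\pot_g(Y)=\inf_{\tau>\lmax(Y)}\big\{\tau+g^TF(\tau I-Y)g\big\},
\qquad F(z)=\int_z^\infty f(s)^2\,ds .
\]
The objective is convex in $\tau$ with derivative $1-\|f(\tau I-Y)g\|^2$. At regular points its minimizer is therefore the $\tau$ of~\eqref{eq:sketch}.

\begin{proposition}\label{prop}
For all fixed $Y,G\in S_n$ the following hold.
\begin{enumerate}
\item Range: $\pot_g(Y)\ge\lmax(Y)$, and $\E\pot_g(0)\le\min\{2\sigma\sqrt n,\ 3L+\sigma\log n\}$.
\item Approximate gradient: $\pot_g(Y+G)-\pot_g(Y)-\int_0^1\ip G{\Map_g(Y+sG)}\,ds$ has mean zero and standard deviation at most $2\epsilon\|G\|_\infty$.
\item Stability: $\E\|\Map_g(Y+G)-\Map_g(Y)\|_1\le C\|G\|_\infty/\sigma$.
\item Mirror projection: $\E\Map_g$ is the gradient of the convex function $\E\pot_g$.
\end{enumerate}
\end{proposition}

We prove the proposition in Section~\ref{sec:analysis}, after drawing its consequences.

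\begin{theorem}\label{thm:upper}
The sketch~\eqref{eq:sketch} is a rank-1 randomized mirror projection with
\[
\Reg^+\le\min\{2\sigma\sqrt n,\ 3L+\sigma\log n\}+\frac{CT}\sigma+\frac{2\sigma T}L .
\]
For suitable $\sigma$ and $L$ this gives $\Reg^+\le C\rho^\star$, with $\rho^\star$ as in~\eqref{eq:rate}.
\end{theorem}
\begin{proof}
By part 1 and telescoping,
\[
(R_g)_+\le\pot_g(0)+\sum_{t=1}^T\big|\pot_g(Y_{t+1})-\pot_g(Y_t)-\ip{G_t}{\Map_g(Y_t)}\big| .
\]
By parts 2 and 3, each summand has expectation at most $2\epsilon+C/\sigma$. This proves the first bound. The choice $\sigma=\min\{T^{1/3},\sqrt{T/\log n}\}$, $L=T^{2/3}$ gives $C(T^{2/3}+\sqrt{T\log n})$. The choice $\sigma=n^{-1/4}\sqrt T$, $L=\sigma T$ gives $Cn^{1/4}\sqrt T$.
\end{proof}

By Markov's inequality, a reused seed gives regret at most $C\rho^\star/\delta$ with probability $1-\delta$. Fresh seeds whose density is at most $K$ times the Gaussian density give expected regret at most $CK\rho^\star$. The latter bound holds for the mean actions on every gain sequence. It therefore extends to adaptive adversaries that choose $G_t$ without seeing $X_t$, as in \cite[Assumption 1]{CDST}.

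\begin{corollary}
Let $T\ge\log n$. The infimum of $\Reg^+$ over rank-1 randomized mirror projections is $\Theta(\rho^\star)$. For every fixed $\gamma\in(0,1]$, so is the infimum of $\Reg_\gamma$.
\end{corollary}
\begin{proof}
Diagonal gains with independent random signs force expected regret $c\sqrt{T\log n}$ on every player when $T\ge\log n$; this is the classical lower bound for experts. Combine it with Theorems~\ref{thm:lower} and~\ref{thm:upper} and Lemma~\ref{lem:equiv}.
\end{proof}

\subsection{Analyzing the sketch}\label{sec:analysis}

Fix $Y$ and work in an eigenbasis of it, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $z_i=\tau-\lambda_i$ and $f_i=f(z_i)$, so that $x_i=f_ig_i$ and $f_1\ge\dots\ge f_n$. The shift $\tau$ depends only on $g_1^2,\dots,g_n^2$ and increases with each of them. This has two consequences.
\begin{itemize}
\item[(S)] Given all $g_j^2$, the $z_i$ are fixed and the signs of the $g_j$ are independent and uniform.
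\item[(M)] Each $f_i$ decreases in each $g_j^2$. If $\zeta\ge0$ is nonincreasing in $g_j^2$ with the other coordinates held fixed, then $\E_{g_j}[\zeta g_j^2]\le\E_{g_j}\zeta$ by Chebyshev's association inequality.
\end{itemize}
We also use the Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia}. For a $C^1$ function $\varphi$, the map $A\mapsto\varphi(A)$ is $C^1$. Its derivative at $\operatorname{diag}(z)$ in direction $G$ has entries $\varphi[z_i,z_j]G_{ij}$, where $\varphi[a,b]=\frac{\varphi(a)-\varphi(b)}{a-b}$ and $\varphi[a,a]=\varphi'(a)$. The function $f$ is $C^1$ and convex with $f'<0$. By the implicit function theorem, the regular set is open and $\tau$, $x$ and $\pot_g$ are $C^1$ on it.

The resolvent has divided differences of rank one, so without truncation the sketch would be an exact gradient. The first lemma bounds the effect of truncation.

\begin{lemma}\label{lem:defect}
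The variable $D=\ip G{\nabla\pot_g(Y)-\Map_g(Y)}$ satisfies $\E D=0$ and $\E D^2\le4\epsilon^2\|G\|_\infty^2$.
\end{lemma}
\begin{proof}
Since $\tau$ is a minimizer, we may hold it fixed when differentiating $\pot_g$. Thus
\[
D=\sum_{i,j}K_{ij}G_{ij}g_ig_j,\qquad K_{ij}=-F[z_i,z_j]-f_if_j .
\]
Here $-F[z_i,z_j]$ is the average of $f^2$ between $z_i$ and $z_j$, so $K_{ii}=0$. Let $z_i\le z_j$. If $z_j\le L$, the average equals $\sigma^2/(z_iz_j)$ and $K_{ij}=0$. If $z_j>L$, then $f_if_j\le\epsilon f_i$, and the average is at most $\epsilon f_i$ as well. Indeed, for $z_i\ge L$ it is at most $f_i^2\le\epsilon f_i$, and for $z_i<L$ it is at most the average over $[z_i,L]$, which equals $\epsilon f_i$. In all cases $K_{ij}^2\le\epsilon^2(f_i^2+f_j^2)$. By (S) we have $\E D=0$, and by (S) and (M),
\[
\E D^2=4\sum_{i<j}G_{ij}^2\,\E[K_{ij}^2g_i^2g_j^2]
\le4\epsilon^2\sum_{i\ne j}G_{ij}^2\,\E[x_i^2g_j^2]
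\le4\epsilon^2\sum_i\E[x_i^2]\sum_jG_{ij}^2\le4\epsilon^2\|G\|_\infty^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:speed}
The derivative $\dot x$ of $x$ at $Y$ in direction $G$ satisfies $\E\|\dot x\|\le C\|G\|_\infty/\sigma$.
\end{lemma}
\begin{proof}
Assume $\|G\|_\infty=1$. Let $\phi=-f/f'$. On the three pieces of~\eqref{eq:f} it equals $z$, $2L-z$ and $\sigma$. So $\phi$ is $1$-Lipschitz and $\sigma/\phi\le\max\{1,f\}$. Define
\[
\Lambda=\operatorname{diag}\big(1/\phi(z_i)\big),\qquad
A_{ij}=-\phi(z_i)f[z_i,z_j]\ge0,\qquad y_i=\sum_jA_{ij}G_{ij}g_j .
\]
Differentiating gives $\dot x=\Lambda(y-\dot\tau x)$, and the constraint $x^T\dot x=0$ determines $\dot\tau$. Hence
\[
\dot x=My,\qquad M=\Lambda-\frac{\Lambda xx^T\Lambda}{x^T\Lambda x}.
\]

\emph{Bounding $M$.}
Let $r^2=g_1^2+g_2^2$ and $b=\max\{1,1/r\}$. Since $f_2^2r^2\le\|x\|^2=1$, we have $\sigma\Lambda_{ii}\le b$ for $i\ge2$. For a unit vector $w$,
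\[
w^TMw=\min_t\sum_i\Lambda_{ii}(w_i-tx_i)^2 .
\]
Trying $t=0$ and $t=w_1/x_1$ gives
\begin{equation}\label{eq:M}
\sigma\|M\|_\infty\le\min\Big\{\max\{b,f_1\},\ \frac{4b}{f_1^2g_1^2}\Big\}\le b+\Big(\frac{4b}{g_1^2}\Big)^{1/3}.
\end{equation}

\emph{Bounding $y$.}
Let $m_i=\min\{f_i,1\}$. We claim that $A_{ij}\le\max\{f_j,m_i\}$.
\begin{itemize}
\item If $L\le z_i\le z_j$, convexity gives $A_{ij}\le-\phi(z_i)f'(z_i)=f_i=m_i$.
\item If $z_i\le z_j$ and $z_i<L$, put $z=\min\{z_j,L\}$. Convexity gives $A_{ij}\le-z_if[z_i,z]=f(z)=\max\{f_j,\epsilon\}$, and $\epsilon\le m_i$.
\item If $d=z_i-z_j>0$, then $f_i/f_j\ge1-d/\phi(z_i)$, which rearranges to $A_{ij}\le f_j$. The inequality is trivial for $d\ge\phi(z_i)$. Otherwise it follows from $\log(f_j/f_i)=\int_0^d ds/\phi(z_i-s)\le\int_0^d ds/(\phi(z_i)-s)$.
\end{itemize}
Write $\E'$ for expectation given $g_1^2,g_2^2$. By (S), and by (M) for $j\ge3$,
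\[
\E'\|y\|^2\le\E'\sum_{i,j}G_{ij}^2(x_j^2+m_i^2g_j^2)\le1+(1+r^2)\,\E'\sum_im_i^2 .
\]
View $\mu(\tau)=\sum_{i\ge3}m_i(\tau)^2$ as a deterministic function of $\tau$. It is continuous, nonincreasing and tends to zero. For $0<t<\sup\mu$, fix $\tau_t$ with $\mu(\tau_t)=t$. If $\mu(\tau)>t$, then $\tau<\tau_t$ and so $\sum_{i\ge3}m_i(\tau_t)^2g_i^2\le1$. This last event is independent of $g_1,g_2$. By a Chernoff bound its probability is at most $e\prod_{i\ge3}(1+2m_i(\tau_t)^2)^{-1/2}\le e^{1-t/2}$. Hence $\E'\sum_im_i^2\le2+2e\le8$.

Together with~\eqref{eq:M}, this gives
\[
\sigma\,\E\|\dot x\|\le\E\Big[\big(b+(4b/g_1^2)^{1/3}\big)\sqrt{9+8r^2}\Big].
\]
The right side is a fixed two-dimensional Gaussian integral. In polar coordinates its integrand is at most $C(r^{-1}+r)|\cos\theta|^{-2/3}$, so it is finite.
\end{proof}

The sketch can jump at singular points, which correspond to the ``hard case'' of trust-region problems. Appendix~\ref{app:sing} shows that they are rare.

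\begin{lemma}\label{lem:sing}
The segment from $Y$ to $Y+G$ almost surely contains finitely many singular points. It contains at least one with probability at most $\|G\|_\infty/\sigma$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Part 1.} The first claim holds because $F\ge0$. Next, $\E\pot_g(0)\le\tau+nF(\tau)$ for every $\tau>0$. Since $\phi(z)\le z$, the function $zf(z)$ is nonincreasing. So $f(z)\le\sigma/z$ and $F(\tau)\le\sigma^2/\tau$, and $\tau=\sigma\sqrt n$ gives the bound $2\sigma\sqrt n$. For $\tau=2L+\sigma\log n$ we have $nF(\tau)\le\sigma\le L$, which gives the other bound.

\emph{Part 2.} Since $F$ decreases, restricting the infimum in $\pot_g$ to $\tau\ge\lmax(Y)+t$ changes it by at most $t$. Each restricted infimum is continuous in $Y$, so $\pot_g$ is continuous. By Lemmas~\ref{lem:defect} and~\ref{lem:sing}, almost surely $s\mapsto\pot_g(Y+sG)$ is $C^1$ outside a finite set and has an integrable derivative. The variable in question is therefore the integral over $s$ of the variable $D$ at $Y+sG$. Now apply Lemma~\ref{lem:defect} and Jensen's inequality.

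\emph{Part 3.} If the whole segment is regular, the nuclear norm is at most $2\int_0^1\|\dot x\|\,ds$. Otherwise it is at most $2$. Apply Lemmas~\ref{lem:speed} and~\ref{lem:sing}.

\emph{Part 4.} Parts 2 and 3 show that $\E\Map_g=\nabla\E\pot_g$. By rotation invariance,
\[
\E\pot_g(Y)=\E\inf_{\tau>\max_i\lambda_i}\Big\{\tau+\sum_ig_i^2F(\tau-\lambda_i)\Big\}.
\]
Since $F$ is convex, this is a symmetric convex function of the eigenvalues of $Y$. Every such function is convex in $Y$~\cite{Lewis}.
\end{proof}

\section{Application to the exponential sketch}\label{sec:exp}

We return to the sketch~\eqref{eq:exp} and let $U\ne0$ have an arbitrary law. The quantities $\Reg_\gamma$ still make sense, although Definition~\ref{def} may fail. Closed walks now force linear regret.

\begin{theorem}\label{thm:exp}
For every $T$ and every step size $\eta>0$, the sketch~\eqref{eq:exp} satisfies the following.
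\begin{enumerate}
\item If $k=1$ and the line spanned by $U$ is not uniformly distributed, then $\Reg_0\ge c_UT$, where $c_U>0$ depends only on the law of $U$.
\item If $U$ is standard Gaussian, then $\Reg_\gamma\ge c\gamma T/\sqrt k$. For $k=1$, some gain sequence has $\P(R_U\ge cT)\ge c$.
\item If all rows of $U$ have the same norm almost surely, then $\Reg_0\ge c\,(1/k-1/n)\,T$.
\end{enumerate}
\end{theorem}

Part 2 shows that, under constant bias, the exponential sketch needs the Johnson--Lindenstrauss rank $\Omega(\epsilon^{-2})$ for average regret $\epsilon$. Part 3 covers Rademacher, subsampled Hadamard and CountSketch matrices, with arbitrary dependence among the entries.

The proof rests on one line integral. Take $\eta=1$ and $\|U\|_F=1$. For a unit vector $a$ put $w_a=\|U^Ta\|^2$, and let $\ell_s(w)=\log(1+(e^s-1)w)$. Along the ray $Y=s\,aa^T$, we have $\ip{aa^T}{\Map^{\exp}_U(Y)}=\partial_s\ell_s(w_a)$. If instead $s$ is fixed and $a=a(\theta)$ moves on the sphere, then
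\[
\ip{\dot Y}{\Map^{\exp}_U(Y)}
=\frac{2se^{s/2}\,\dot a^TUU^Ta}{1+(e^s-1)w_a}
=\frac{s/2}{\sinh(s/2)}\,\partial_\theta\ell_s(w_a).
\]
Let $\mathcal C$ be the closed curve that runs from $0$ to $s\,aa^T$, rotates to $s\,bb^T$ along a shortest arc, and returns to $0$. Adding the three pieces gives
\begin{equation}\label{eq:circ}
\oint_{\mathcal C}\ip{dY}{\Map^{\exp}_U(Y)}=\Big(1-\frac{s/2}{\sinh(s/2)}\Big)\big(\ell_s(w_a)-\ell_s(w_b)\big).
\end{equation}
For $s>0$ this is nonzero whenever $w_a\ne w_b$. So for no fixed vector $u$ is $\Map^{\exp}_u$ a gradient, which answers the question in~\cite{CDST}. Appendix~\ref{app:exp} turns~\eqref{eq:circ} into the following regret bound.

\begin{lemma}\label{lem:exp}
Let $\Pi$ project onto a subspace $\mathcal V$ of dimension $d\ge2$, with $\Pi U\ne0$ almost surely. For unit $a\in\mathcal V$, let $w_a=\|U^Ta\|^2/\|\Pi U\|_F^2$ and $\psi_a(s)=\E\ell_s(w_a)$. For all unit $a,b\in\mathcal V$, all $s\in(0,1]$ and all $\eta>0$,
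\[
\Reg_0\ge c_{s,d}\,|\psi_a(s)-\psi_b(s)|\,T,
\]
where $c_{s,d}>0$ depends only on $s$ and $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Part 1.} Take $\mathcal V=\R^n$ and $u=U/\|U\|$. Suppose that $\psi_a(s)$ does not depend on $a$ for any $s\in(0,1]$. Expanding in powers of $e^s-1$ shows that no moment $\E(a^Tu)^{2j}$ depends on $a$. Averaging over $a$, each moment equals its value under the uniform law. The functions $(a^Tu)^{2j}$ span the even polynomials, which are dense among even continuous functions on the sphere. So the line spanned by $u$ is uniform, a contradiction. Lemma~\ref{lem:exp} now applies.

\emph{Part 2.} Take $\mathcal V=\operatorname{span}(e_1,e_2)$ and $s=1$. Then $w=w_{e_1}=1-w_{e_2}$ has law $\mathrm{Beta}(k/2,k/2)$. Under the density $1+\gamma\operatorname{sign}(2w-1)$, the difference $\psi_{e_1}(1)-\psi_{e_2}(1)$ equals
\[
\gamma\,\E|\ell_1(w)-\ell_1(1-w)|\ge c\gamma\,\E|2w-1|\ge c\gamma/\sqrt k .
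\]
For $k=1$ it follows that $\Reg^+\ge\Reg_1/2\ge cT$. Since $R_U\le2T$, the probability bound follows.

\emph{Part 3.} Scale the rows to unit norm. Then $UU^T$ has trace $n$ and rank at most $k$, so $\|UU^T\|_F^2\ge n^2/k$; this is the Welch bound. Hence some off-diagonal entry $\xi=(UU^T)_{ij}$ has $\E\xi^2\ge1/k-1/n$. In $\mathcal V=\operatorname{span}(e_i,e_j)$ we have $w_{e_i}=1/2$, and $w_{b_\pm}=(1\pm\xi)/2$ for $b_\pm=(e_i\pm e_j)/\sqrt2$. Strong concavity of $\ell_1$ on $[0,1]$ gives $2\psi_{e_i}(1)-\psi_{b_+}(1)-\psi_{b_-}(1)\ge c\,\E\xi^2$. Apply Lemma~\ref{lem:exp} to $e_i$ and one of $b_\pm$.
\end{proof}

\section{Discussion}\label{sec:disc}

We close with the limits of our results.

\paragraph{Other players}
Theorem~\ref{thm:lower} concerns actions that are functions of the seed and the cumulative gain. A player with a clock can split one long seed into $T$ fresh ones, so some restriction of this kind is needed. The proof also uses monotonicity of the mean action along lines. We do not know the optimal rate for rank-1 maps whose mean is not monotone.

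\paragraph{Higher rank and small bias}
Our bounds match for $k=1$ and constant $\gamma$. Theorem~\ref{thm:lower} shows that regret $\widetilde O(\sqrt T)$ with failure probability below $c/k$ requires rank $\widetilde\Omega(\min\{T,n\}^{1/4})$ under reuse. The exact dependence on $k$ and on $\gamma$ remains open.

\paragraph{Other seed laws}
Theorem~\ref{thm:upper} tolerates a bounded change of density. Seeds with independent non-Gaussian entries are much farther from Gaussian in high dimension. It would be interesting to know whether~\eqref{eq:sketch} keeps its rate for all isotropic log-concave seeds.

\paragraph{Computation}
The sketch~\eqref{eq:sketch} applies a function of $Y$ to one vector and solves one scalar equation, so the Lanczos method is a natural way to approximate it. We have not analyzed the number of iterations it needs.

\appendix

\section{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

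Let $m=2k$ and $t=\ip\Pi X$, and let $X_0=\Pi X\Pi-(t/m)\Pi$. Then $\xi:=\ip ZX=\ip Z{X_0}$. Since $\Pi X\Pi$ has trace $t$ and rank at most $k$,
\[
\|X_0\|_F^2\ge t^2/k-t^2/m=t^2/m .
\]
The orthogonal group acts irreducibly by conjugation on traceless symmetric $m\times m$ matrices, a space of dimension less than $m^2$. The law of $Z$ is invariant and $\|Z\|_F^2=m$. Hence $\E\xi^2\ge\|X_0\|_F^2/m$.

Write $Z=QZ_0Q^T$ with $Q$ uniform on $SO(m)$. Then $\xi$ is a $2\|X_0\|_F$-Lipschitz function of $Q$ in Frobenius norm, with mean zero. For $m\ge3$, every $1$-Lipschitz function on $SO(m)$ deviates from its mean by more than $s$ with probability at most $2e^{-cms^2}$ \cite[Chapter 5]{Meckes}. Thus $\E\xi^4\le C\|X_0\|_F^4/m^2$, a bound that is trivial for $m=2$. The Paley--Zygmund inequality for $\xi^2$ gives $\P(|\xi|\ge t/(2m))\ge c$. Finally, exchanging $U_1$ and $U_2$ shows that $\xi$ is symmetric. \qed

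\section{Proof of Lemma~\ref{lem:sing}}\label{app:sing}

By Rellich's theorem \cite[Section II.6]{Kato}, the matrices $Y+sG$ have eigenvalues $\lambda_i(s)$ and orthonormal eigenvectors $q_i(s)$ that are real analytic in $s$. Almost surely no function $g^Tq_i(s)$ vanishes identically, so each has finitely many zeros in $[0,1]$. This proves the first claim.

Split $[0,1]$ at finitely many deterministic points into open intervals on which the order of the eigenvalues is constant. The endpoints are almost surely regular. On one such interval $J$, label the eigenvalues in decreasing order and let $\Gamma=\lambda_1-\lambda_2\ge0$. Differentiating the eigenvector equation gives $(\lambda_1-\lambda_j)\,q_j^T\dot q_1=q_j^TGq_1$ for $j\ge2$. Hence $\Gamma\|\dot q_1\|\le\|G\|_\infty$.

If $Y+sG$ is singular, then $\|f(\tau I-Y-sG)g\|<1$ for all $\tau>\lambda_1(s)$. Letting $\tau\downarrow\lambda_1(s)$ shows that $g^Tq_1(s)=0$, and that $|g^Tq_2(s)|\le\Gamma(s)/\sigma$ if $\Gamma(s)\le\sigma$. So $g$ lies in the image of
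\[
\mathcal A=\big\{(s,w_2,\dots,w_n):\ s\in J,\ \text{and }\Gamma(s)>\sigma\text{ or }|w_2|\le\Gamma(s)/\sigma\big\}
\]
under the map $(s,w)\mapsto\sum_{j\ge2}w_jq_j(s)$. This map has absolute Jacobian $|\sum_{j\ge2}w_j\,q_j^T\dot q_1|$. By the area formula, the Gaussian measure of the image is at most
\[
\frac1{\sqrt{2\pi}}\int_J\E_{w\sim\mathcal N(0,I_{n-1})}\Big[\Big|\sum_{j\ge2}w_j\,q_j^T\dot q_1\Big|\,\mathbf 1_{\mathcal A}(s,w)\Big]ds .
\]
For fixed $s$, the event $(s,w)\in\mathcal A$ has probability at most $\Gamma(s)/\sigma$. Conditionally on it, the $w_j$ are independent and centered with variance at most one. The integrand is therefore at most $\|\dot q_1\|\Gamma/\sigma\le\|G\|_\infty/\sigma$. Summing over the intervals completes the proof. \qed

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\emph{The case $\mathcal V=\R^n$.}
We may assume $\psi_a(s)<\psi_b(s)$, so that the mean of~\eqref{eq:circ} equals $-\kappa$ with $\kappa\in(0,1]$. It suffices to show $\Reg_0\ge c\kappa T/d$. The curve $\mathcal C$ lies in $\{0\preceq Y\preceq I\}$ and has length at most $4$ in operator norm. On this set, the sketch with $\eta=1$ is $C_0$-Lipschitz from operator to nuclear norm, for a universal $C_0\ge1$. Let $\eta_0=\kappa/(8C_0)$.

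For a uniformly random unit vector $v$, we have $\E w_v=1/d$ and $\E w_v^2\le3/(d(d+2))$. So some fixed $v$ has $\E w_v(1-w_v)\ge1/(4d)$. For this $v$ and all $t\ge0$, we have $\psi_v'(t)\le1$ and $\psi_v''(t)\ge e^{-t}/(4d)$. Recall that $\psi_v'(t)$ is the expected reward for the gain $vv^T$ when $\eta Y=t\,vv^T$. There are three regimes.
\begin{itemize}
\item Suppose $\eta(T-1)\le4$. The constant gain $vv^T$ causes expected regret at least $1-\psi_v'(4)\ge e^{-4}/(4d)$ per round.
\item Suppose $\eta(T-1)>4$ and $\eta>\eta_0$. Then $T\ge2$. Alternating the gains $vv^T$ and $-vv^T$ costs at least $\psi_v'(\eta_0)-\psi_v'(0)\ge\eta_0/(4ed)$ per pair of rounds.
\item Suppose $\eta(T-1)>4$ and $\eta\le\eta_0$. Let $\eta Y_t$ traverse $\mathcal C$ in $N=\lceil4/\eta\rceil\le\min\{T,5/\eta\}$ steps of equal arc length. The Riemann sum differs from~\eqref{eq:circ} by at most $4C_0\eta\le\kappa/2$. So each tour has expected reward at most $-\kappa/(2\eta)$, and $\lfloor T/N\rfloor$ tours give expected regret at least $\kappa T/20$.
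\end{itemize}
In all three sequences, the partial sums are positive semidefinite.

\emph{General $\mathcal V$.}
For $T=1$, a random rank-1 projector gives $\Reg_0\ge1/2$. So let $T'=\lfloor T/2\rfloor\ge1$, and write $o(Y)=\ip{I-\Pi}{\Map^{\exp}_U(Y)}$ for the mass outside $\mathcal V$. This mass is nonincreasing along the ray $t\Pi$. Playing the gain $\Pi$ for $T'$ rounds therefore shows that $T'\,\E\,o(T'\Pi)\le\Reg_0$.

Follow those rounds with the sequence of length $T'$ constructed above for the seed $\Pi U$ in $\mathcal V$. If $Y'\succeq0$ is one of its partial sums, then $o(T'\Pi+Y')\le o(T'\Pi)$. Moreover, the compression of the action to $\mathcal V$ equals $1-o(T'\Pi+Y')$ times the $d$-dimensional sketch at $Y'$. The expected rewards of the two sketches thus differ by at most $\Reg_0$ in total. The first $T'$ rounds add exactly $T'$ to $\lmax$ and at most $T'$ to the reward. Hence $\Reg_0\ge c\kappa T'/d-\Reg_0$, as required. \qed

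\begin{thebibliography}{99}\small
\bibitem{ALT} J.~Abernethy, C.~Lee and A.~Tewari. Spectral smoothing via random matrix perturbations. arXiv:1507.03032, 2015.
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. ICML, 2017.
\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
\bibitem{AT} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. arXiv:1803.01548, 2018.
\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
\bibitem{BBN} M.~Baes, M.~B\"urgisser and A.~Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. SIAM J.\ Optim., 2013.
\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
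\bibitem{BGHS} G.~Buzaglo, D.~Garber, E.~Hazan and O.~Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
\bibitem{CDST} Y.~Carmon, J.~C.~Duchi, A.~Sidford and K.~Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019. arXiv:1903.02675.
\bibitem{GHM} D.~Garber, E.~Hazan and T.~Ma. Online learning of eigenvectors. ICML, 2015.
\bibitem{HM} S.~Hart and A.~Mas-Colell. A general class of adaptive strategies. J.\ Econom.\ Theory, 2001.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{KW} W.~Kot{\l}owski and M.~K.~Warmuth. PCA with Gaussian perturbations. arXiv:1506.04855, 2015.
\bibitem{Lewis} A.~S.~Lewis. Convex analysis on the Hermitian matrices. SIAM J.\ Optim., 1996.
\bibitem{Meckes} E.~S.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
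\bibitem{Zheng} Zheng. Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446, 2026.
\end{thebibliography}

\end{document}
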